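\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.2cm,right=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Pn}{\mathbb{P}_{n}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\db}{\bar{\delta}_{n}}

\begin{document}

\title{A note on the score confidence set for the local average treatment effect beyond rate double robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the score confidence set for the local average treatment effect. This set is valid under weak instruments and, by a theorem of Smucler, Lanni and Masip, agrees at a fixed law with the efficient Wald interval up to order $1/n$. Its validity and efficiency rest on rate double robustness: the product of two nuisance estimation errors must be $o(n^{-1/2})$. We show that, once the nuisance estimates are recalibrated, the same conclusions hold under a weaker condition that involves only approximation errors. No regularity of the covariate distribution is needed. Suppose that $k$ features approximate the inverse instrument propensity and the regression functions uniformly with errors $\omega_k$ and $\gamma_k$, and that conditional compliance rates are at most $\bar\delta\in[n^{-1/2},1]$. Apart from consistency, it then suffices that
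$\sum_{k\le n}\min(\bar\delta,\omega_k\gamma_k)=o(\sqrt n/\log^5 n)$.
A lower bound shows that, for all sequences $\omega_k$ and $\gamma_k$, this requirement can in general be relaxed only by logarithmic factors. For H\"older nuisance functions of orders $s_w$ and $s_g$ on $[0,1]^d$, a single confidence set is uniformly valid and efficient for every covariate distribution whenever $s_w+s_g>d/2$, and no such set exists when $s_w+s_g<d/2$.
\end{abstract}

\section{Introduction}

Instrumental variable studies often face two difficulties at once. The instrument changes the treatment of only a few units, and it is credible only after adjustment for covariates, on which it depends in an unknown way. Because of the first difficulty, Wald intervals for the local average treatment effect are not uniformly valid (Gleser and Hwang, 1987; Dufour, 1997). Because of the second, nuisance functions have to be estimated nonparametrically.

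Ma (2023) handled both by inverting a test in the style of Anderson and Rubin (1949), computed from the double machine learning scores of Chernozhukov et al.\ (2018). Meng (2026) and Yu (2026) give related procedures for other instrumental variable models. Smucler, Lanni and Masip (2025), henceforth SLM, proved that at a fixed law the endpoints of this score confidence set are within $O_P(1/n)$ of those of the efficient Wald interval, and deduced that its diameter is optimal. Their main hypothesis is rate double robustness. If the nuisance functions are H\"older of order $s$ in $d$ variables and are estimated at the minimax rate, this hypothesis requires $s>d/2$.

For averages such as the numerator of our estimand, less smoothness suffices when the covariate distribution is regular. Higher-order influence functions give efficient estimators for $s>d/4$ (Robins et al., 2008, 2017), and this threshold cannot be lowered (Robins et al., 2009). The result closest to ours is that of Liu, Mukherjee, Newey and Robins (2017). They need no smoothness of the covariate density, but they do need bounds on the basis functions and their Gram matrix, which hold for suitable bases when the density is bounded above and away from zero. The doubly cross-fitted estimators of Newey and Robins (2018) rely on design conditions of the same kind. Hirshberg and Wager (2021) avoid such conditions by assuming a Donsker class for the regression function, which for H\"older classes again means $s>d/2$. Design conditions cannot simply be deleted from the higher-order theory. With a covariate taking $K$ values, $K$ indicators have no approximation error, and yet rare values force an estimation error of order $K/(n\log n)$ (Zeng et al., 2024).

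This note makes three contributions. First, we recalibrate the nuisance estimates and prove that the resulting score confidence set has the properties established by Ma and by SLM under a condition that is implied by rate double robustness and is much weaker. The result holds along sequences of laws, with remainder $1/(n\delta^2)$ at instrument strength $\delta$. Second, we identify the quantity that takes the place of the product of rates when the covariate distribution is unrestricted. It is the sum displayed in the abstract, for which we prove upper and lower bounds that match up to logarithmic factors. Third, we draw two consequences. The threshold $s>d/4$ is attainable for every covariate distribution, without knowing $s$; to our knowledge this is new even for the numerator of the estimand. Also, a weaker instrument allows more strata: up to logarithms, their number can be $\sqrt n/\bar\delta$ and no larger.

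Several ingredients are borrowed. Fitting the two nuisance functions on separate subsamples is the device of Newey and Robins (2018). Inverting a matrix with little bias through products of independent estimates is used in higher-order influence functions and in stochastic optimization (Agarwal et al., 2017). Our removal of high-leverage points is a version of the outlier removal of Dunagan and Vempala (2004). The lower bound uses moment matching, as in Wu and Yang (2016) and Zeng et al.\ (2024), and the latter authors also showed that nearly homogeneous effects make discrete adjustment easier. Finally, the passage from the score set to the Wald interval is elementary algebra going back to Fieller (1954). The work here lies in proving coverage and efficiency.

\section{Setup}\label{sec:setup}

We observe $n$ independent copies of $O=(Y,A,Z,X)$ with law $P$. The treatment $A$ and the instrument $Z$ are binary, the outcome $Y$ is bounded and scaled to lie in $[0,1]$, and $X$ takes values in an arbitrary measurable space. Write
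\[
g(z,x)=E_P(Y\mid Z=z,X=x),\quad r(z,x)=E_P(A\mid Z=z,X=x),\quad m(z\mid x)=P(Z=z\mid X=x),
\]
and $w(z,x)=1/m(z\mid x)$. Define
\begin{equation}\label{eq:scores}
\begin{aligned}
\psi_b&=(2Z-1)\,w(Z,X)\{Y-g(Z,X)\}+g(1,X)-g(0,X),\\
\psi_a&=(2Z-1)\,w(Z,X)\{A-r(Z,X)\}+r(1,X)-r(0,X).
\end{aligned}
\end{equation}
The strength of the instrument is $\delta(P)=E_P\psi_a$, and the estimand is $\varphi(P)=E_P\psi_b/\delta(P)$. Under the causal assumptions of Imbens and Angrist (1994), imposed conditionally on $X$, this is the average effect among compliers. Put
\[
\xi=\psi_b-\varphi(P)\psi_a,\qquad \nu(P)=E_P\xi^2,\qquad \sigma_P^2=\nu(P)/\delta(P)^2 .
\]
The nonparametric influence function is $\xi/\delta(P)$, and $\sigma^2_P$ is the corresponding efficiency bound.

Let $\Pn$ be the sample mean and $z_{1-\alpha/2}$ the standard normal quantile. Given estimated scores $\wh\psi_a$ and $\wh\psi_b$, the score confidence set is
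\begin{equation}\label{eq:set}
C_n=\Big\{\theta:\ \sqrt n\,\big|\Pn(\wh\psi_b-\theta\wh\psi_a)\big|\le z_{1-\alpha/2}\big\{\Pn(\wh\psi_b-\theta\wh\psi_a)^2\big\}^{1/2}\Big\}.
\end{equation}
The associated Wald interval is $\wh\varphi\pm z_{1-\alpha/2}\wh\sigma/\sqrt n$, where
\[
\wh\varphi=\frac{\Pn\wh\psi_b}{\Pn\wh\psi_a},\qquad
\wh\sigma^2=\frac{\Pn(\wh\psi_b-\wh\varphi\wh\psi_a)^2}{(\Pn\wh\psi_a)^2}.
\]
Theorem 1 of SLM concerns a fixed law with $\delta(P)\neq0$ and $m$ bounded away from zero. It uses scores computed from estimators $(\wt m,\wt g,\wt r)$ that satisfy, with norms in $L^2(P)$,
\begin{align}
&(\wt m,\wt g,\wt r)\text{ come from an independent training sample, and }\wt m\text{ is bounded away from zero},\label{eq:split}\\
&\|\wt m-m\|+\|\wt g-g\|+\|\wt r-r\|=o_P(1),\label{eq:cons}\\
&\|\wt m-m\|\,\big(\|\wt g-g\|+\|\wt r-r\|\big)=o_P(n^{-1/2}).\label{eq:rate}
\end{align}
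Our aim is to weaken \eqref{eq:rate}. We allow the law to change with $n$, as follows.

\begin{condition}\label{cond:laws}
There are a constant $\epsilon\in(0,1/3]$ and known numbers $\db\in[n^{-1/2},1]$ such that each law $P_n$ satisfies
\begin{enumerate}
\item $m(z\mid X)\ge\epsilon$ almost surely, for $z=0,1$;
\item $\delta(P_n)\ne0$, $|\varphi(P_n)|\le1/\epsilon$ and $\nu(P_n)\ge\epsilon$;
\item $|r(1,X)-r(0,X)|\le\db$ and $|g(1,X)-g(0,X)|\le\db$ almost surely.
\end{enumerate}
\end{condition}

The constant $\epsilon$ need not be known, and $\delta(P_n)$ may tend to zero at any speed. Part 3 always holds with $\db=1$, which is the default choice. Thus Condition \ref{cond:laws} covers every fixed law considered by SLM that has $\sigma_P>0$. Under the causal assumptions, $|\varphi(P_n)|\le 1$, and part 3 says only that the conditional probability of being a complier is at most $\db$.

\section{The recalibrated score confidence set}\label{sec:set}

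The analyst supplies linear spaces $\V_1,\V_2,\dots$ of functions of $x$, with $\dim\V_k\le k$. They may depend on $X_1,\dots,X_n$ and on an independent training sample. For instance, they may be spanned by polynomials, stratum indicators, or predictions and features from a machine learning fit. We assume nothing about their Gram matrices. Set
\[
J=\lceil\log^2n\rceil,\qquad \kappa=\frac1{100\log n},\qquad L=\frac{24J\log n}{\kappa},\qquad t=\frac{\sqrt n}{\db\log n}.
\]
Then $L$ is of order $\log^4n$. Throughout, $n$ is large enough that $6L\le \sqrt n/\log n$.

The following proposition says that any design becomes well conditioned after a number of points proportional to the dimension, up to logarithms, is set aside. Norms of vectors are Euclidean, and norms of matrices are operator norms.

\begin{proposition}\label{prop:block}
Let $R\subset\{1,\dots,n\}$ and $k\le n$. From $\V_k$ and the covariates one can construct a set $I\subset R$ with $|R\setminus I|\le Lk/2$, vectors $v_i\in\mathbb R^q$ for $i\in I$ with $q\le k$, and a partition of $I$ into folds $F_1,\dots,F_{3J}$, such that
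\begin{align}
&\|v_i\|^2\le\kappa\ \text{ for all }i\in I,\qquad \tfrac13\Id\preceq\sum_{i\in F_l}v_iv_i^\top\preceq\Id\ \text{ for all }l,\label{eq:folds}\\
&\min_\beta\sum_{i\in I}\{f(X_i)-v_i^\top\beta\}^2\le n^{-2}\sum_{i\in R}f(X_i)^2\quad\text{for all }f\in\V_k.\label{eq:span}
\end{align}
\end{proposition}

We allow $q=0$, in which case all fitted values below are zero. The scores are computed in three steps.

\paragraph{Step 1: blocks.} Let $R_0=\{1,\dots,n\}$. For $j=0,1,\dots$, as long as $n2^{-j}>t$, apply Proposition \ref{prop:block} to $R_j$ with $k_j=\lfloor n2^{-j}/L\rfloor$. Call the resulting set $I_j$, and put $R_{j+1}=R_j\setminus I_j$. Points that are too isolated for one feature space are thus passed on to a space of half the dimension. The blocks $I_j$ are disjoint, $|I_j|\le|R_j|\le n2^{-j}$, and at most $t$ points belong to no block.

\paragraph{Step 2: nuisance values.} Fix a block and $z\in\{0,1\}$, and write $T_i=1\{Z_i=z\}$. Let
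\[
H=F_{J+1}\cup\dots\cup F_{2J},\qquad H'=F_{2J+1}\cup\dots\cup F_{3J}.
\]
Starting from $\beta_0=0$, compute
\begin{equation}\label{eq:rec}
\beta_l=\beta_{l-1}+\sum_{i\in F_l}v_i\big(1-T_i\,v_i^\top\beta_{l-1}\big),\qquad l=1,\dots,2J.
\end{equation}
Let $G=\sum_{i\in H'}T_iv_iv_i^\top$. Put $G^-=G^{-1}$ if $G\succeq\Id$, and $G^-=0$ otherwise. For $i\in F_l$ with $J<l\le 2J$, define
\[
\wh w(z,X_i)=v_i^\top\beta_{l-1},\qquad
\wh g(z,X_i)=v_i^\top G^-\sum_{i'\in H'}T_{i'}v_{i'}Y_{i'},\qquad
\wh r(z,X_i)=v_i^\top G^-\sum_{i'\in H'}T_{i'}v_{i'}A_{i'}.
\]
Repeat this after shifting the fold labels cyclically by $J$ and by $2J$. Each observation in the block receives its nuisance values in exactly one of these three rotations.

\paragraph{Step 3: scores.} For observations in a block, obtain $\wh\psi_a$ and $\wh\psi_b$ by inserting these values in \eqref{eq:scores}. For the other observations, set both scores to zero.

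\medskip
From now on $C_n$, $\wh\varphi$ and $\wh\sigma$ are computed from these scores. The purpose of \eqref{eq:rec} is to estimate $1/m$ without inverting a random quantity. The recursion is linear in the data of each fold, so its mean follows a deterministic contraction. After $J$ steps, the bias that remains is essentially approximation error.

\section{Asymptotic behaviour of the recalibrated score confidence set}\label{sec:asymp}

For a function $f$ of $x$, define its approximation error on the $j$th block by
\[
e_j(f)=\min_\beta\Big[\sum_{i\in I_j}\{f(X_i)-v_i^\top\beta\}^2\Big]^{1/2}.
\]
Let $e_{w,j}=\max_z e_j\{w(z,\cdot)\}$, and let $e_{g,j}$ be the largest of the four numbers $e_j\{g(z,\cdot)\}$ and $e_j\{r(z,\cdot)\}$, $z=0,1$.

\begin{condition}\label{cond:approx}
$\sum_j(e_{w,j}^2+e_{g,j}^2)=o_{P_n}(n)$ and $\sum_je_{w,j}\,e_{g,j}=o_{P_n}(\sqrt n)$.
\end{condition}

If no point has high leverage, the first block is the whole sample. Condition \ref{cond:approx} is then the analogue of \eqref{eq:cons} and \eqref{eq:rate} for the errors of best approximation by about $n/\log^4n$ features. The variance incurred by fitting so many features does not appear in it. Our main result is the following.

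\begin{theorem}\label{theo:main}
Assume Conditions \ref{cond:laws} and \ref{cond:approx}, and write $\delta_n=\delta(P_n)$.
\begin{enumerate}
\item Whatever the behaviour of $\delta_n$, we have $P_n\{\varphi(P_n)\in C_n\}\to1-\alpha$.
\item If $n\delta_n^2\to\infty$, then
\[
\sqrt n\,\delta_n\{\wh\varphi-\varphi(P_n)\}=\sqrt n\,\Pn\xi+o_{P_n}(1),\qquad \wh\sigma/\sigma_{P_n}=1+o_{P_n}(1),
\]
and, with probability tending to one,
\[
C_n=\Big[\wh\varphi-z_{1-\alpha/2}\frac{\wh\sigma}{\sqrt n}+O_{P_n}\Big(\frac1{n\delta_n^2}\Big),\ \
\wh\varphi+z_{1-\alpha/2}\frac{\wh\sigma}{\sqrt n}+O_{P_n}\Big(\frac1{n\delta_n^2}\Big)\Big].
\]
\end{enumerate}
\end{theorem}

At a fixed law the remainder is $O_P(1/n)$, and $\sqrt n\diam(C_n)$ converges in probability to $2z_{1-\alpha/2}\sigma_P$. Hence, with probability tending to one, $C_n$ is shorter than any Wald interval whose estimated variance converges to a limit larger than $\sigma_P^2$. These are the conclusions of Theorem 1 and Corollary 1 of SLM. The next proposition shows that their hypotheses imply ours, with no logarithmic loss.

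\begin{proposition}\label{prop:dml}
Assume Condition \ref{cond:laws} and \eqref{eq:split}--\eqref{eq:rate}. Truncate $\wt g$ and $\wt r$ to $[0,1]$, and suppose that each $\V_k$ with $k\ge6$ contains $1/\wt m(z\mid\cdot)$, $\wt g(z,\cdot)$ and $\wt r(z,\cdot)$ for $z=0,1$. Then Condition \ref{cond:approx} holds, whatever other features the spaces contain.
\end{proposition}

We now give a sufficient condition that involves neither estimators nor blocks. Let the spaces $\V_k$ be nonrandom, and let $(\omega_k)$ and $(\gamma_k)$ be nonincreasing sequences in $[0,1/\epsilon]$. All of these may depend on $n$. Let $\M_n$ be the set of laws that satisfy parts 1--3 of Condition \ref{cond:laws} and, for $z=0,1$ and all $k\le n$,
\[
\operatorname{dist}\{w(z,\cdot),\V_k\}\le\omega_k,\qquad
\operatorname{dist}\{g(z,\cdot),\V_k\}\le\gamma_k,\qquad
\operatorname{dist}\{r(z,\cdot),\V_k\}\le\gamma_k,
\]
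with distances in $L^\infty(P)$. Bounds that hold in the supremum norm therefore leave the law of $X$ completely free. Define
\[
B_n=\sum_{k=1}^n\min(\db,\ \omega_k\gamma_k).
\]

\begin{corollary}\label{coro:main}
Suppose that $\omega_k+\gamma_k\to0$ at $k=\lfloor n/\log^5n\rfloor$, and that
\begin{equation}\label{eq:B}
B_n=o(\sqrt n/\log^5n).
\end{equation}
Then the conclusions of Theorem \ref{theo:main} hold along every sequence $P_n\in\M_n$. In particular,
\[
\sup_{P\in\M_n}\big|P\{\varphi(P)\in C_n\}-(1-\alpha)\big|\to0 .
\]
\end{corollary}

\section{Lower bounds for the diameter of uniformly valid confidence sets}\label{sec:lower}

We next show that \eqref{eq:B} is necessary up to logarithmic factors. From now on $\alpha<1/2$. A confidence set $\wt C_n$, based on $n$ observations, is uniformly valid over models $\mathcal P_n$ if
$\liminf_n\inf_{P\in\mathcal P_n}P\{\varphi(P)\in\wt C_n\}\ge1-\alpha$.
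We say that it attains the Wald rate over $\mathcal P_n$ if $\sqrt n|\delta(P_n)|\diam(\wt C_n)=O_{P_n}(1)$ along every sequence $P_n\in\mathcal P_n$ with $n\delta(P_n)^2\to\infty$. Under the assumptions of Corollary \ref{coro:main}, $C_n$ has both properties over $\M_n$.

Fix distinct points $x_0,\dots,x_K$, numbers $\omega,\gamma\in(0,1/4]$ and $\delta\in[2\omega\gamma,1]$. Let $\mathcal Q(K,\omega,\gamma,\delta)$ be the following family of laws. The covariate has any distribution on these points. Given $(Z,X)$, the variables $A$ and $Y$ are binary and independent. With $\tilde z=2z-1$,
\[
m(z\mid x_j)=\frac{1+\varsigma_j\omega\tilde z}2,\qquad
r(z,x_j)=\frac{1+\delta\tilde z}2,\qquad
g(z,x_j)=\frac{1+\tau_j\gamma(\varsigma_j-\omega\tilde z)}2,
\]
where $\varsigma_0=\tau_0=0$, and $\varsigma_j,\tau_j\in\{-1,1\}$ are arbitrary for $j\ge1$.

These laws have strength $\delta$ and satisfy $m\ge3/8$, $|\varphi|\le1/2$ and $\nu\ge E\{w^2g(1-g)\}\ge4/5$. So they meet Condition \ref{cond:laws} whenever $\delta\le\db$. They are also compatible with the causal assumptions. Indeed, with $q_z=P(Y=y\mid Z=z,X)$, the instrument inequalities that characterize compatibility (Kitagawa, 2015) read $\delta(q_1+q_0)\ge|q_1-q_0|$. Here $q_1+q_0\ge3/4$ and $|q_1-q_0|\le\omega\gamma\le\delta/2$.

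\begin{theorem}\label{theo:lower}
Let $\mathcal Q_n=\mathcal Q(K,\omega,\gamma,\delta)$, where the four parameters may depend on $n$, $K\le n$ and $K/\log^4n\to\infty$. If $\wt C_n$ is uniformly valid over $\mathcal Q_n$, then
\[
\liminf_n\sup_{P\in\mathcal Q_n}P\Big\{\diam(\wt C_n)\ge\frac{K\omega\gamma}{6n\delta\lceil\log n\rceil^2}\Big\}\ge1-2\alpha .
\]
\end{theorem}

\begin{corollary}\label{coro:minimax}
Let $(\omega_k)$, $(\gamma_k)$ and $\db$ be as in the definition of $\M_n$, and otherwise arbitrary. There are constants $C,c>0$, depending only on $\epsilon$ and $\alpha$, for which the following hold.
\begin{enumerate}
\item For any spaces $\V_k$ and all large $n$, there is a confidence set whose coverage at each $P\in\M_n$ is at least $1-\alpha$ and whose expected diameter is at most
\[
\frac{C}{|\delta(P)|}\Big(\frac1{\sqrt n}+\frac{B_n\log^4n}{n}\Big).
\]
\item Suppose that $B_n\ge\sqrt n$. Let $X$ take values in $\{0,1,\dots\}$, and let $\V_k$ be spanned by the constant function and the indicators of $1,\dots,k-1$. Then every $\wt C_n$ that is uniformly valid over $\M_n$ satisfies
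\[
\liminf_n\sup_{P\in\M_n:\,\delta(P)=\db}P\Big\{\diam(\wt C_n)\ge\frac{c\,B_n}{\delta(P)\,n\log^3n}\Big\}\ge1-2\alpha .
\]
In particular, if $B_n/(\sqrt n\log^3n)\to\infty$, no uniformly valid set attains the Wald rate over $\M_n$.
\end{enumerate}
\end{corollary}

\section{Examples}\label{sec:examples}

Our first example concerns smooth nuisance functions. Let $X\in[0,1]^d$ and $\db=1$. Let $\mathcal H$ be the set of laws satisfying Condition \ref{cond:laws} such that $m(1\mid\cdot):[0,1]^d\to[\epsilon,1-\epsilon]$ lies in a H\"older ball of order $s_w>0$, and $g(z,\cdot)$ and $r(z,\cdot)$ lie in a H\"older ball of order $s_g>0$. The radii are fixed and at least one. The law of $X$ is arbitrary: it may have atoms, be singular, or have a density that vanishes or is unbounded.

\begin{corollary}\label{coro:holder}
Let $\V_k$ consist of the polynomials of degree less than $\lfloor k^{1/d}\rfloor$ in each variable. If $s_w+s_g>d/2$, the conclusions of Theorem \ref{theo:main} hold along every sequence in $\mathcal H$. If $s_w+s_g<d/2$, no uniformly valid confidence set attains the Wald rate over $\mathcal H$.
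\end{corollary}

The procedure uses neither the orders nor the radii of the balls. By comparison, estimators converging at the minimax rates $n^{-s/(2s+d)}$ satisfy \eqref{eq:rate} when $s_ws_g>d^2/4$. For equal orders, the required smoothness is therefore halved.

Our second example concerns stratified studies with unknown assignment probabilities. Let $\mathcal S_n$ be the set of laws satisfying Condition \ref{cond:laws} with $X\in\{1,\dots,K_n\}$, where $K_n\le n$.

\begin{corollary}\label{coro:strata}
Let $\V_k$ consist of the constants for $k<K_n$, and of all functions for $k\ge K_n$. If $K_n\db=o(\sqrt n/\log^5n)$, the conclusions of Theorem \ref{theo:main} hold along every sequence in $\mathcal S_n$. If $K_n\db/(\sqrt n\log^2n)\to\infty$, no uniformly valid confidence set attains the Wald rate over $\mathcal S_n$.
\end{corollary}

Stratum means have errors of order $(K_n/n)^{1/2}$, so \eqref{eq:rate} asks for $K_n=o(\sqrt n)$ at every strength. For $\db=1$, Corollary \ref{coro:strata} agrees with Zeng et al.\ (2024) up to logarithms. For $\db$ of order $n^{-1/2}$, it allows $K_n=o(n/\log^5n)$.

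We close with the limitations of these results. A logarithmic gap remains between the upper and lower bounds, and we do not treat the case $s_w+s_g=d/2$. The lower bounds concern the worst law in a model, and part 2 of Corollary \ref{coro:minimax} concerns a particular choice of feature spaces. Finally, $J$, $\kappa$ and $L$ were chosen to keep the proofs short. They are too conservative for practical sample sizes, and we make no claim about numerical performance.

\section*{Appendix}

This appendix contains the proofs. Unless stated otherwise, $C$ denotes a constant that depends only on $\epsilon$ and may change between occurrences. We take $n$ large in terms of $\epsilon$.

We use the following consequence of Theorem 1.1 of Tropp (2012). Let $W$ be a sum of independent positive semidefinite $q\times q$ matrices, each of norm at most $\kappa$, and let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of its expectation. Then
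\begin{equation}\label{eq:chernoff}
P\{\lambda_{\min}(W)\le\mu_-/2\}\le qe^{-\mu_-/(8\kappa)},\qquad
P\{\lambda_{\max}(W)\ge3\mu_+/2\}\le qe^{-\mu_+/(12\kappa)}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:block}]
Let the columns of $U$ be an orthonormal basis of $\{(f(X_i))_{i\in R}:f\in\V_k\}$. Let $k'\le k$ be their number, and let $u_i^\top$ be the rows of $U$. Put $h=\kappa/(4J)$ and
$\Sigma_I=n^{-2}\Id+\sum_{i\in I}u_iu_i^\top$.

Start with $I=R$. While some $i\in I$ has $u_i^\top\Sigma_I^{-1}u_i>h$, remove one such index. A removal multiplies $\det\Sigma_I$ by $1-u_i^\top\Sigma_I^{-1}u_i\le e^{-h}$. The determinant starts at $(1+n^{-2})^{k'}$ and never falls below $n^{-2k'}$. So the number of removals is at most
\[
k\log(1+n^2)/h\le 3k\log n/h=Lk/2.
\]

For the final $I$, let $\lambda_s$ and $o_s$ be the eigenvalues and orthonormal eigenvectors of $\sum_{i\in I}u_iu_i^\top$. Let $v_i$ have coordinates $(2J/\lambda_s)^{1/2}u_i^\top o_s$, for those $s$ with $\lambda_s\ge n^{-2}$. Then
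\[
\sum_{i\in I}v_iv_i^\top=2J\,\Id,\qquad
\|v_i\|^2\le4J\sum_s\frac{(u_i^\top o_s)^2}{\lambda_s+n^{-2}}\le4Jh=\kappa .
\]
If $f(X_i)=u_i^\top b$ for $i\in R$, then $\|b\|^2=\sum_{i\in R}f(X_i)^2$. The part of $b$ along the retained eigenvectors gives a linear function of $v_i$. The remaining part gives a vector whose squared norm over $I$ is at most $n^{-2}\|b\|^2$. This proves \eqref{eq:span}.

Finally, assign the indices in $I$ independently and uniformly to $3J$ folds. The Gram matrix of each fold has expectation $\frac23\Id$. By \eqref{eq:chernoff}, the second part of \eqref{eq:folds} fails with probability at most $6Jn\,e^{-1/(18\kappa)}\le6Jn^{-4}<1$. We redraw the assignment until it holds.
\end{proof}

The proof of Theorem \ref{theo:main} rests on three lemmas, in which Condition \ref{cond:laws} is assumed. In them we condition on the covariates, the training sample and the folds, and write $\EE$ for the conditional expectation. The triples $(Y_i,A_i,Z_i)$ are then independent, while the blocks and the vectors $v_i$ are fixed.

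For the first two lemmas, fix a block $I$ of size $N$, a rotation and a value of $z$. Write $e_w$ and $e_g$ for the approximation errors of the block, and set
\[
p_i=m(z\mid X_i),\qquad w_i=1/p_i,\qquad g_i=g(z,X_i),\qquad \rho=1-\epsilon/3 .
\]
Since $n$ is large, $\rho^J\le1/n$ and $\kappa\le\epsilon/2$. For $i\in F_l$ and $1\le l\le2J$, put
\[
\wh w_i=v_i^\top\beta_{l-1},\qquad \bar w_i=\EE\wh w_i,\qquad \zeta_i=(T_i-p_i)\wh w_i .
\]
We regard these as vectors indexed by $F_1\cup\dots\cup F_{2J}$. A set in a subscript denotes restriction, and products of vectors are taken coordinatewise. Because $\wh w_i$ depends only on earlier folds, the $\zeta_i$ have mean zero and are uncorrelated, with $\EE\zeta_i^2\le\EE\wh w_i^2/4$.

Let $V_l$ be the matrix with rows $v_i^\top$, $i\in F_l$, and let $M_l=\Id-\sum_{i\in F_l}p_iv_iv_i^\top$. By \eqref{eq:folds}, $\|V_l\|\le1$ and $0\preceq M_l\preceq\rho\,\Id$. Define the nonrandom block matrix $\Gamma$ by
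\[
\Gamma_{ll'}=V_lM_{l-1}\cdots M_{l'+1}V_{l'}^\top\quad\text{for }1\le l'<l\le2J,
\]
and $\Gamma_{ll'}=0$ otherwise, where an empty product is the identity. For $l'<l$,
\begin{equation}\label{eq:Gblocks}
\|\Gamma_{ll'}\|\le\rho^{l-1-l'},\qquad\text{and each row and column of }\Gamma_{ll'}\text{ has norm at most }\sqrt\kappa\,\rho^{l-1-l'}.
\end{equation}
Summing over the block diagonals, and over the blocks of a column, gives
\begin{equation}\label{eq:Gnorm}
\|\Gamma\|\le3/\epsilon,\qquad\text{and each column of }\Gamma\text{ has squared norm at most }3\kappa/\epsilon .
\end{equation}

\begin{lemma}\label{lem:weights}
We have $\wh w=\bar w-\Gamma\zeta$. Moreover,
\begin{enumerate}
\item $\|(\bar w-w)_H\|^2\le C(1+e_w^2)$;
\item $\EE\|\wh w\|^2\le CN$ and $\EE\|\wh w-\bar w\|^2\le C\kappa N$;
\item $\max_{i\in F_l}\EE\wh w_i^2\le C(1+e_w^2+\rho^lN)$ for $1\le l\le2J$.
\end{enumerate}
\end{lemma}

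\begin{proof}
Recursion \eqref{eq:rec} can be written as $\beta_l=M_l\beta_{l-1}+V_l^\top(\mathbf 1-\zeta)_{F_l}$. Hence $\wh w=\Gamma(\mathbf 1-\zeta)$ and $\bar w=\Gamma\mathbf 1$.

Let $w_i=v_i^\top\beta^*+s_i$ be the least squares decomposition over $I$. Then $\|s\|\le e_w$. Also $\|\beta^*\|\le\sqrt N/\epsilon$, since $\sum_{i\in I}v_iv_i^\top\succeq\Id$. Using $1=p_iv_i^\top\beta^*+p_is_i$, we get
\[
\EE\beta_l-\beta^*=M_l(\EE\beta_{l-1}-\beta^*)+V_l^\top(ps)_{F_l},
\]
and therefore
\begin{equation}\label{eq:bias}
(\bar w-w)_{F_l}=\{\Gamma(ps)-s\}_{F_l}-V_lM_{l-1}\cdots M_1\beta^* .
\end{equation}
The vector $\Gamma(ps)-s$ has norm at most $Ce_w$, and the last term has norm at most $\rho^{l-1}\sqrt N/\epsilon$. Summing squares over $l>J$ proves part 1.

Since the $\zeta_i$ are uncorrelated, \eqref{eq:Gnorm} gives
\[
\EE\|\Gamma\zeta\|^2\le\frac{3\kappa}{4\epsilon}\,\EE\|\wh w\|^2\le\frac12\,\EE\|\wh w\|^2 .
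\]
Together with $\EE\|\wh w\|^2=\|\Gamma\mathbf 1\|^2+\EE\|\Gamma\zeta\|^2$ and $\|\Gamma\mathbf 1\|^2\le CN$, this proves part 2.

Let $\mu_l=\max_{i\in F_l}\EE\wh w_i^2$. By \eqref{eq:bias}, $\max_{i\in F_l}\bar w_i^2\le c_l$, where $c_l=C_0(1+e_w^2+\rho^lN)$ and $C_0$ depends only on $\epsilon$. The row bound in \eqref{eq:Gblocks} yields
\[
\mu_l\le c_l+\frac\kappa4\sum_{l'<l}\rho^{2(l-1-l')}\mu_{l'} .
\]
Suppose that $\mu_{l'}\le2c_{l'}$ for all $l'<l$. As $c_{l'}\le\rho^{l'-l}c_l$, the last term is at most $\kappa c_l/\{2\rho(1-\rho)\}\le c_l$. By induction $\mu_l\le2c_l$, which is part 3.
\end{proof}

\begin{lemma}\label{lem:block}
For $i\in H$, let $\wh g_i=\wh g(z,X_i)$ and
\[
D_i=\{\wh g_i+T_i\wh w_i(Y_i-\wh g_i)\}-\{g_i+T_iw_i(Y_i-g_i)\}.
\]
Then
\[
\EE\Big(\sum_{i\in H}D_i\Big)^2+\EE\sum_{i\in H}D_i^2\le C\{\kappa N+(1+e_w^2)(1+e_g^2)\}.
\]
The same bound holds with $(A,r)$ in place of $(Y,g)$.
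\end{lemma}

\begin{proof}
Put $\eta_i=T_i(Y_i-g_i)$. Given $T_i$, it has mean zero and variance at most $T_i$. Let $u_i=g_i-\wh g_i$ on $H$, and $u_i=0$ on $F_1\cup\dots\cup F_J$. The vector $u$ depends only on the observations in $H'$, so it is independent of $(\wh w,\zeta)$.

We first split $u$ into a bias part and a noise part. We have $\EE G\succeq(\epsilon J/3)\Id$. By \eqref{eq:chernoff}, for large $n$, the event $G\succeq(\epsilon J/6)\Id\succeq\Id$ has probability at least $1-1/n$. Since $\|G^-\|\le1$ always, it follows that $\EE\|G^-\|\le C/J$.

Let $V_H$ be the matrix with rows $v_i^\top$, $i\in H$, so that $\|V_H\|^2\le J$. Define
\[
\wt u_H=-V_HG^-\sum_{i\in H'}v_i\eta_i,\qquad \wt u=0\text{ outside }H,\qquad \bar u=u-\wt u .
\]
Let $s'$ be the least squares residual of $(g_i)_{i\in I}$ on the $v_i$, so that $\|s'\|\le e_g$. If $G\succeq\Id$, then
\[
\bar u_H=s'_H-V_HG^{-1}\sum_{i\in H'}T_iv_is'_i,\qquad\text{so}\qquad
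\|\bar u\|\le\{1+(J\|G^-\|)^{1/2}\}e_g .
\]
Otherwise $\|\bar u\|^2\le N$. Conditioning on $(T_i)_{i\in H'}$ also shows that
$\EE\wt u_H\wt u_H^\top\preceq(\EE\|G^-\|)V_HV_H^\top$. Consequently,
\begin{equation}\label{eq:u}
\EE\|\bar u\|^2\le C(1+e_g^2),\qquad \EE\wt u\wt u^\top\preceq C\,\Id,\qquad \max_i\EE\wt u_i^2\le C\kappa .
\end{equation}

Direct calculation gives
\begin{equation}\label{eq:D}
D_i=(\wh w_i-w_i)\eta_i+(T_i\wh w_i-1)u_i
=(\wh w_i-w_i)\eta_i+\zeta_iu_i+p_i(\wh w_i-w_i)u_i .
\end{equation}
Let $\Lambda=\Id-\Gamma^\top\operatorname{diag}(p)$. Since $\wh w=\bar w-\Gamma\zeta$,
\begin{equation}\label{eq:three}
\sum_{i\in H}D_i=\sum_{i\in H}(\wh w_i-w_i)\eta_i+\sum_{i\in H}p_i(\bar w_i-w_i)u_i+\zeta^\top\Lambda u .
\end{equation}

The summands of the first term are uncorrelated, because $\wh w_i$ depends only on earlier folds. By Lemma \ref{lem:weights}, its second moment is at most
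\begin{equation}\label{eq:first}
\EE\|(\wh w-w)_H\|^2\le C(1+e_w^2+\kappa N).
\end{equation}
For the second term, apply the Cauchy--Schwarz inequality to the contribution of $\bar u$, and the middle bound in \eqref{eq:u} to that of $\wt u$. Its second moment is at most
\[
C\|(\bar w-w)_H\|^2(1+\EE\|\bar u\|^2)\le C(1+e_w^2)(1+e_g^2).
\]

By independence, the second moment of the third term is at most
\begin{equation}\label{eq:third}
\sum_i\EE\wh w_i^2\;\EE(\Lambda\wt u)_i^2+\sum_i\EE\wh w_i^2\;\EE(\Lambda\bar u)_i^2 .
\end{equation}
By \eqref{eq:u} and the column bound in \eqref{eq:Gnorm}, $\EE(\Lambda\wt u)_i^2\le C\kappa$ for every $i$. So the first sum in \eqref{eq:third} is at most $C\kappa N$, by part 2 of Lemma \ref{lem:weights}. Next, $\|\Lambda\bar u\|\le C\|\bar u\|$. Because $\bar u$ is supported on $H$, \eqref{eq:Gblocks} also gives $\|(\Lambda\bar u)_{F_l}\|\le C\rho^{J-l}\|\bar u\|$ for $l\le J$. By part 3 of Lemma \ref{lem:weights}, the second sum in \eqref{eq:third} is therefore at most
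\[
C\Big\{1+e_w^2+N\sum_{l\le J}\rho^{2J-l}+N\sum_{l>J}\rho^l\Big\}\EE\|\bar u\|^2\le C(1+e_w^2)(1+e_g^2),
\]
where we used $N\rho^J\le1$. This bounds the second moment of \eqref{eq:three}.

Finally, the first expression in \eqref{eq:D} gives
\[
\EE\sum_{i\in H}D_i^2\le C\,\EE\|(\wh w-w)_H\|^2+C\sum_{i\in H}(1+\EE\wh w_i^2)(\EE\bar u_i^2+\EE\wt u_i^2).
\]
The first term is bounded in \eqref{eq:first}. For the sum, combine \eqref{eq:u} with Lemma \ref{lem:weights}, using part 3 for the terms in $\bar u$ and part 2 for the terms in $\wt u$. The argument used only that the response lies in $[0,1]$, so it also applies to $A$.
\end{proof}

\begin{lemma}\label{lem:total}
Run the procedure with any $t\in[L,n]$. Let $\Delta_i$ be the value at observation $i$ of $\wh\psi_b-\psi_b$. Then
\[
\Big\{\EE\Big(\sum_{i=1}^n\Delta_i\Big)^2+\EE\sum_{i=1}^n\Delta_i^2\Big\}^{1/2}
\le C\Big\{\sqrt{\kappa n}+\sqrt t+t\db+\sum_j(1+e_{w,j})(1+e_{g,j})\Big\}.
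\]
The same bound holds for $\wh\psi_a-\psi_a$.
\end{lemma}

\begin{proof}
The left side is a norm of the random vector $\Delta$, so we may bound its pieces separately. On each block, $\Delta$ is a signed sum of six vectors of the form in Lemma \ref{lem:block}, one for each rotation and each $z$. Since $\sum_j|I_j|^{1/2}\le C\sqrt n$, the blocks contribute the first and last terms of the bound.

At most $t$ observations lie outside the blocks, and for them $\Delta_i=-\psi_b(O_i)$. These variables are independent and bounded by $C$. Their conditional means are at most $\db$ in absolute value, by part 3 of Condition \ref{cond:laws}. So they contribute at most $C(\sqrt t+t\db)$. The proof for $\psi_a$ is identical.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
We check that the bound in Lemma \ref{lem:total} is $o_{P_n}(\sqrt n)$. We have $\kappa\to0$, $t\le n/\log n$ and $t\db=\sqrt n/\log n$. There are $O(\log n)$ blocks, and $\sum_je_{w,j}e_{g,j}=o_{P_n}(\sqrt n)$ by assumption. Taking $\beta=0$ in the definition of $e_j$ gives
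\begin{equation}\label{eq:trivial}
e_{w,j}+e_{g,j}\le C\sqrt n\,2^{-j/2}.
\end{equation}
For each fixed $j$, Condition \ref{cond:approx} makes the left side $o_{P_n}(\sqrt n)$. As $2^{-j/2}$ is summable, it follows that $\sum_j(e_{w,j}+e_{g,j})=o_{P_n}(\sqrt n)$. The conditional Markov inequality now gives
\begin{equation}\label{eq:oracle}
\sqrt n\,\Pn(\wh\psi-\psi)=o_{P_n}(1),\qquad \Pn(\wh\psi-\psi)^2=o_{P_n}(1),\qquad\text{for }\psi=\psi_a,\psi_b .
\end{equation}

Write $\varphi_n=\varphi(P_n)$, $\nu_n=\nu(P_n)$ and $\wh\xi=\wh\psi_b-\varphi_n\wh\psi_a$. The variable $\xi$ is bounded by $C$, and has mean zero and variance $\nu_n\ge\epsilon$. By \eqref{eq:oracle} and Chebyshev's inequality,
\[
\sqrt n\,\Pn\wh\xi=\sqrt n\,\Pn\xi+o_{P_n}(1),\qquad \Pn\wh\xi^{\,2}=\nu_n+o_{P_n}(1).
\]
Part 1 follows from the Lindeberg central limit theorem.

Now suppose that $n\delta_n^2\to\infty$. By \eqref{eq:oracle}, $\wh\delta=\Pn\wh\psi_a=\delta_n+O_{P_n}(n^{-1/2})$. Thus $\wh\delta/\delta_n\to1$ in probability, and also $\Pn\wh\psi_a^2=O_{P_n}(1)$. The identity $\wh\varphi-\varphi_n=\Pn\wh\xi/\wh\delta$ gives the expansion of $\wh\varphi$, and shows that $\wh\varphi-\varphi_n=o_{P_n}(1)$. Hence
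\[
\wh\delta^{\,2}\wh\sigma^2=\Pn\{\wh\xi-(\wh\varphi-\varphi_n)\wh\psi_a\}^2=\nu_n+o_{P_n}(1),
\]
which proves the claim about $\wh\sigma$.

Dividing \eqref{eq:set} by $\sqrt n|\wh\delta|$ shows that $C_n=\{\theta:|\theta-\wh\varphi|\le f(\theta)\}$, where
\[
f(\theta)=\frac{z_{1-\alpha/2}\{\Pn(\wh\psi_b-\theta\wh\psi_a)^2\}^{1/2}}{\sqrt n|\wh\delta|}.
\]
The function $f$ is Lipschitz with constant
$\ell=z_{1-\alpha/2}(\Pn\wh\psi_a^2)^{1/2}/(\sqrt n|\wh\delta|)$, and $f(\wh\varphi)=z_{1-\alpha/2}\wh\sigma/\sqrt n$. Both $\ell$ and $f(\wh\varphi)$ are $O_{P_n}\{1/(\sqrt n|\delta_n|)\}$.

When $\ell<1$, each of the functions $x\mapsto x-f(\wh\varphi\pm x)$ is continuous and strictly increasing on $[0,\infty)$, with its zero between $f(\wh\varphi)/(1+\ell)$ and $f(\wh\varphi)/(1-\ell)$. So $C_n$ is a closed interval whose endpoints differ from $\wh\varphi\pm f(\wh\varphi)$ by at most $\ell f(\wh\varphi)/(1-\ell)$. This quantity is $O_{P_n}\{1/(n\delta_n^2)\}$.
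\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dml}]
By \eqref{eq:span}, if $f'\in\V_{k_j}$ is bounded by $C$ at the sample points, then for every $f$,
\begin{equation}\label{eq:transfer}
e_j(f)\le\Big[\sum_{i\in I_j}\{f(X_i)-f'(X_i)\}^2\Big]^{1/2}+\frac C{\sqrt n}.
\end{equation}
After decreasing $\epsilon$ if necessary, we have $\wt m\ge\epsilon$, so $|1/\wt m-w|\le C|\wt m-m|$. Truncation does not increase the errors of $\wt g$ and $\wt r$. Every $k_j$ is at least $6$, so we may use the six fitted functions in \eqref{eq:transfer}.

The blocks are disjoint. Hence the conditional expectations of $\sum_je_{w,j}^2$ and $\sum_je_{g,j}^2$, given the training sample, are at most
\[
C\Big(n\|\wt m-m\|^2+\frac{\log n}n\Big)\quad\text{and}\quad
C\Big(n\|\wt g-g\|^2+n\|\wt r-r\|^2+\frac{\log n}n\Big),
\]
respectively. Both are $o_{P_n}(n)$ by \eqref{eq:cons}, and their geometric mean is $o_{P_n}(\sqrt n)$ by \eqref{eq:rate}. The Cauchy--Schwarz and conditional Markov inequalities give Condition \ref{cond:approx}.
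\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:main}]
Let $P_n\in\M_n$. Best uniform approximants of the nuisance functions are bounded by $2/\epsilon$. So \eqref{eq:transfer} gives, almost surely,
\[
e_{w,j}\le(n2^{-j})^{1/2}\omega_{k_j}+Cn^{-1/2},\qquad e_{g,j}\le(n2^{-j})^{1/2}\gamma_{k_j}+Cn^{-1/2}.
\]
For fixed $j$, eventually $k_j\ge\lfloor n/\log^5n\rfloor$. By dominated convergence, $\sum_j2^{-j}(\omega_{k_j}^2+\gamma_{k_j}^2)\to0$. This gives the first half of Condition \ref{cond:approx}.

For large $n$, every block satisfies $\omega_{k_j}\gamma_{k_j}\le\db$. Otherwise monotonicity would give
\[
B_n\ge k_j\db\ge\frac{t\db}{2L}=\frac{\sqrt n}{2L\log n},
\]
contradicting \eqref{eq:B}. Since $k_{j+1}=\lfloor k_j/2\rfloor$, we have $n2^{-j}\le2Lk_j\le4L(k_j-k_{j+1})$. Using monotonicity again,
\begin{equation}\label{eq:sum}
\sum_je_{w,j}e_{g,j}\le4L\sum_j\ \sum_{k_{j+1}<k\le k_j}\min(\db,\omega_k\gamma_k)+C\log n\le4LB_n+C\log n .
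\end{equation}
This is $o(\sqrt n)$, so Theorem \ref{theo:main} applies. The uniform statement follows because the sequence $P_n$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
We construct two priors on $\mathcal Q_n$ that give nearly the same distribution of the data and well separated values of $\varphi$.

Let $D=\lceil\log n\rceil$. Markov's inequality for polynomials states that $|f'(0)|\le2D^2\sup_{[0,1]}|f|$ whenever $f$ has degree at most $D$. Hence, in $C[0,1]$, the function $\lambda$ is at distance at least $1/(2D^2)$ from the span of $\lambda^2,\dots,\lambda^D$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\mu$ of total variation one that annihilates this span and has $\int\lambda\,d\mu\ge1/(2D^2)$. Draw $\lambda$ from $|\mu|$, and let $\tau=(d\mu/d|\mu|)(\lambda)\in\{-1,1\}$. Then
\begin{equation}\label{eq:moments}
E(\tau\lambda)\ge\frac1{2D^2},\qquad E(\tau\lambda^s)=0\quad\text{for }s=2,\dots,D.
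\end{equation}

Let $(\lambda_j,\tau_j)$, $j=1,\dots,K$, be independent copies of $(\lambda,\tau)$, and let the $\varsigma_j$ be independent uniform signs. Put $\lambda_0=2n$ and $S=\sum_{j=0}^K\lambda_j\in[2n,3n]$, and let $P(X=x_j)=\lambda_j/S$. The prior $\Pi_+$ uses the signs $(\varsigma_j,\tau_j)$, and the prior $\Pi_-$ uses $(\varsigma_j,-\tau_j)$. Under $\Pi_\pm$,
\[
\varphi(P)=\mp\frac{\omega\gamma}{\delta S}\sum_{j=1}^K\tau_j\lambda_j .
\]
By \eqref{eq:moments} and Chebyshev's inequality, the sum is at least $K/(4D^2)$ with probability at least $1-16D^4/K$, which tends to one. Put $d_n=K\omega\gamma/(12n\delta D^2)$. With probability tending to one, $\varphi\le-d_n$ under $\Pi_+$ and $\varphi\ge d_n$ under $\Pi_-$.

Given the parameters, draw a Poisson number of observations from $P$, with mean $S$. This number is at least $n$ with probability tending to one, uniformly in the parameters, and we apply $\wt C_n$ to the first $n$ observations. The counts at the points $x_j$ are independent Poisson variables with means $\lambda_j$. So, under either prior, the data at different points are independent, and the data at $x_0$ have the same law under both. The ordered sample is a random interleaving of these data, by a mechanism that does not involve the parameters.

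At a point with signs $(\varsigma,\tau)$, the pair $(2Z-1,2Y-1)$ takes the value $(\tilde z,\tilde y)$ with probability
\[
\tfrac14(1+\varsigma\omega\tilde z)\{1+\tilde y\tau\gamma(\varsigma-\omega\tilde z)\}
=\tfrac14\{1+\varsigma\omega\tilde z+\varsigma\tau\gamma(1-\omega^2)\tilde y\}.
\]
The law of $A$ given $(Z,Y)$ does not involve the signs. Let $Q^l_\tau$ be the joint law of $l$ observations at this point, averaged over $\varsigma$. The display shows that $Q^l_1=Q^l_{-1}$ for $l\le1$.

On the event that there are $l$ observations at $x_j$, where $j\geq1$, the laws of the data at $x_j$ under the two priors differ by the signed measure
$E(\tau e^{-\lambda}\lambda^l/l!)\,(Q_1^l-Q_{-1}^l)$.
Expanding $e^{-\lambda}$ and using \eqref{eq:moments}, their total variation distance is at most
\[
\sum_{l\ge2}\frac{|E(\tau e^{-\lambda}\lambda^l)|}{l!}
\le\sum_{l+l'>D}\frac1{l!\,l'!}=\sum_{s>D}\frac{2^s}{s!}\le e^{-2D}e^{2e^2}=O(n^{-2}).
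\]
Since $K\le n$, the total variation distance between the two laws of the whole sample tends to zero.

By uniform validity, $\wt C_n$ meets $(-\infty,-d_n]$ with probability at least $1-\alpha-o(1)$ under $\Pi_+$. It meets $[d_n,\infty)$ with probability at least $1-\alpha-o(1)$ under $\Pi_-$, and hence also under $\Pi_+$. So $\diam(\wt C_n)\ge2d_n$ with probability at least $1-2\alpha-o(1)$ under $\Pi_+$. The supremum over $\mathcal Q_n$ is at least this average.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:minimax}]
For part 1, let $k^*$ be the number of $k\le n$ with $\omega_k\gamma_k>\db$. Run the procedure with $t=\min\{n,2L(k^*+1)\}$. Every block then has $k_j>k^*$, so \eqref{eq:sum} holds. Also $t\db\le2L(B_n+1)$. By Lemma \ref{lem:total} and \eqref{eq:trivial}, for $\psi=\psi_a,\psi_b$ and every $P\in\M_n$,
\[
E_P|\Pn\wh\psi-E_P\psi|\le b_n:=C(n^{-1/2}+LB_n/n).
\]
Consider the set
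\[
\big\{\theta:\ |\theta|\le1/\epsilon,\ \ |\Pn(\wh\psi_b-\theta\wh\psi_a)|\le2b_n/(\epsilon\alpha)\big\}.
\]
The variable $W=|\Pn\wh\psi_b-E_P\psi_b|+|\Pn\wh\psi_a-E_P\psi_a|/\epsilon$ has mean at most $2b_n/\epsilon$. For $|\theta|\le1/\epsilon$, it bounds the difference between $\Pn(\wh\psi_b-\theta\wh\psi_a)$ and $\delta(P)\{\varphi(P)-\theta\}$. Markov's inequality gives the coverage. Every $\theta$ in the set satisfies $|\delta(P)|\,|\theta-\varphi(P)|\le2b_n/(\epsilon\alpha)+W$, which gives the bound on the expected diameter.

For part 2, choose $K\le n$ to maximize $K\min(\db,\omega_K\gamma_K)$. The maximum is at least $B_n/(1+\log n)$, so $K/\log^4n\to\infty$. Take $x_j=j$ and
\[
\delta=\db,\qquad \omega=\epsilon\omega_K/4,\qquad \gamma=\min\{\epsilon\gamma_K/4,\ \db/(2\omega)\}.
\]
In $\mathcal Q(K,\omega,\gamma,\delta)$ we have $|w-2|\le3\omega\le\omega_K$ and $|g-1/2|\le\gamma_K$, while $r$ is constant in $x$. So constants give the required approximations for $k\le K$. For $k>K$ the approximation errors are zero. Hence this family is contained in $\M_n$. Since $\omega\gamma\ge(\epsilon^2/16)\min(\db,\omega_K\gamma_K)$, Theorem \ref{theo:lower} gives the displayed bound. For the last assertion, note that $B_n\le n\db$, so that $B_n/\sqrt n\to\infty$ implies $n\db^2\to\infty$.
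\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:holder}]
Here constants may also depend on $d$ and on the H\"older balls. Since $m\ge\epsilon$, the functions $w(z,\cdot)$ lie in a fixed H\"older ball of order $s_w$. The multivariate Jackson theorem (Lorentz, 1966) states that a H\"older ball of order $s$ on $[0,1]^d$ is within uniform distance $O(q^{-s})$ of the polynomials of degree less than $q$ in each variable. So $\mathcal H\subset\M_n$, with $\omega_k=O(k^{-s_w/d})$ and $\gamma_k=O(k^{-s_g/d})$. If $s_w+s_g>d/2$, then $B_n=O(n^{1/2-c})$ for some $c>0$, and Corollary \ref{coro:main} applies.

For the converse, take $K=n$ and points $x_0,\dots,x_n$ whose mutual distances are at least a constant times $n^{-1/d}$. Let $\delta=1/2$, $\omega=cn^{-s_w/d}$ and $\gamma=cn^{-s_g/d}$. Extend $m-1/2$ and $g-1/2$ from these points to the cube by smooth bumps with disjoint supports and width of order $n^{-1/d}$. For small $c$ the extensions lie in the H\"older balls, so $\mathcal Q(K,\omega,\gamma,\delta)\subset\mathcal H$. Theorem \ref{theo:lower} gives a lower bound of order $n^{-(s_w+s_g)/d}/\log^2n$. This is of larger order than $n^{-1/2}$ when $s_w+s_g<d/2$.
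\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:strata}]
For the first assertion, apply Corollary \ref{coro:main} with $\omega_k=\gamma_k=\epsilon^{-1}1\{k<K_n\}$. Then $B_n\le K_n\db$. Moreover $K_n=o(n/\log^5n)$, because $\db\ge n^{-1/2}$.

For the second, apply Theorem \ref{theo:lower} with $K=K_n-1$, $\delta=\db$, $\omega=1/4$ and $\gamma=\db/4$. The hypothesis implies that $K/\log^4n\to\infty$ and $n\db^2\to\infty$. The resulting lower bound, multiplied by $\sqrt n\,\delta$, is of order $K_n\db/(\sqrt n\log^2n)$, which tends to infinity.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Agarwal, N., Bullins, B. and Hazan, E. (2017). Second-order stochastic optimization for machine learning in linear time. \emph{Journal of Machine Learning Research}, 18.

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Annals of Mathematical Statistics}, 20.

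Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \emph{Econometrica}, 65.

Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. \emph{Journal of Computer and System Sciences}, 68.

Fieller, E. C. (1954). Some problems in interval estimation. \emph{Journal of the Royal Statistical Society, Series B}, 16.

Gleser, L. J. and Hwang, J. T. (1987). The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models. \emph{Annals of Statistics}, 15.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics}, 49.

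Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica}, 62.

Kitagawa, T. (2015). A test for instrument validity. \emph{Econometrica}, 83.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Lorentz, G. G. (1966). \emph{Approximation of Functions}. Holt, Rinehart and Winston.

Ma, Y. (2023). Identification-robust inference for the LATE with high-dimensional covariates. arXiv:2302.09756.

Meng, A. (2026). Weak-instrument inference and model diagnostics in double machine learning for linear instrumental variable models. arXiv:2611.10863.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. Institute of Mathematical Statistics.

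Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3.Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. \emph{Annals of Statistics}, 45.

Smucler, E., Lanni, L. and Masip, D. (2025). A note on the properties of the confidence set for the local average treatment effect obtained by inverting the score test. arXiv:2506.10449.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62.

Yu, F. (2026). Identification and inference with machine-learned instruments. arXiv:2607.17478.

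Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

\endgroup
\end{document}
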